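\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\bq}{\bar q}
\newcommand{\bu}{\mathbf u}

\begin{document}

\title[Minimax regret in ergodic market making]{Minimax regret in the ergodic Avellaneda--Stoikov model with an unknown fill function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, the cost of learning the whole fill function in the ergodic Avellaneda--Stoikov model with symmetric order flow, bounded depths and a bounded running penalty. The fill function ranges over a nonparametric class of smooth functions with increasing marginal revenue. The inventory limit $\bq$ and the penalty $\phi$ enter the answer through $n=\min(\bq,\phi^{-1/4})$, and our upper and lower bounds match once $n$ and the horizon $T$ exceed a constant.
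For fill functions with a Lipschitz derivative, the minimax regret is $\min\{\sqrt{nT},\max\{\sqrt T,T^{3/5}n^{-2/5}\}\}$. Its worst case over the inventory parameters is $T^{5/9}$.
For H\"older smoothness $\beta>2$ and $\bq\ge n\ln n$ there are five regimes. In one of them, $n^4\le T\le n^{2\beta}$, the regret stays at order $n^2$, because inventory control supplies the exploration.
One optimistic algorithm attains all these rates. We also show that, for fixed inventory parameters with $n$ large, polylogarithmic regret at the exponential fill function forces almost linear regret at some nearby smooth one.
\end{abstract}

\keywords{Minimax regret, Market making, Ergodic control, Nonparametric learning, Self-exploration}
\maketitle

\section{Introduction}

The main empirical input to a market maker's quotes is the probability $p(\delta)$ that a market order fills a quote placed at distance $\delta$ from the mid-price. Avellaneda and Stoikov~\cite{AS} take $p(\delta)=e^{-\kappa\delta}$. Cao, \v Si\v ska, Szpruch and Treetanthiploet~\cite{CSST} showed that, in the ergodic version of this model, $\kappa$ can be learned while trading with regret $O(\ln^2T)$ and with no deliberate exploration.

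Their result raises two questions. First, the exponential form is a modelling convenience, and \cite{CSST} ends by asking how model-based learning fares when the market departs from it. Second, the effect of the inventory parameters on the regret is examined there only numerically. The two questions turn out to be linked. When the shape of $p$ is unknown, the inventory parameters determine the exponent of the regret.

\subsection*{The ergodic model with a general fill function}
Buy and sell market orders arrive as independent Poisson processes of rate one. A common rate $\lambda$ is covered by replacing $(T,\phi)$ with $(\lambda T,\phi/\lambda)$. The inventory $Q_t$ starts at zero and stays in $\{-\bq,\dots,\bq\}$. The market maker posts depths $\delta_t^\pm\in[0,1]$ on both sides, except that the bid is withdrawn at $\bq$ and the ask at $-\bq$. An order that meets a quote at depth $\delta$ fills it with probability $p(\delta)$. As in~\cite{CSST}, the mid-price is an independent Brownian motion and drops out of the expected profit. The running reward is
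\[
f_t=\sum_{\text{quoted sides}}\delta_t^\pm\,p(\delta_t^\pm)-\phi Q_t^2 ,
\]
and $\gamma(p)$ denotes its optimal long-run average.

\subsection*{Online learning and minimax regret}
The market maker sees every market order and every fill but does not know $p$. A strategy is a possibly randomised rule that is predictable with respect to these observations. Its regret is
\[
\cR_p(T)=\gamma(p)T-\E_p\int_0^Tf_t\,dt .
\]
Put $n=\min(\bq,\phi^{-1/4})$, with $n=\bq$ if $\phi=0$. For smoothness $\beta\ge2$ define
\begin{equation}\label{Phi}
\Phi_\beta(T,n)=
\begin{cases}
\sqrt T, & T\le n^4,\\
n^2, & n^4\le T\le n^{2\beta},\\
n^2\,(T/n^{2\beta})^{3/(2\beta+1)}, & n^{2\beta}\le T\le n^{4\beta+1},\\
T\,n^{4-4\beta}, & n^{4\beta+1}\le T\le n^{8\beta-7},\\
\sqrt{nT}, & T\ge n^{8\beta-7}.
\end{cases}
\end{equation}
For $\beta=2$ two ranges collapse, and $\Phi_2=\min\{\sqrt{nT},\max\{\sqrt T,T^{3/5}n^{-2/5}\}\}$.

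The regimes can be read as follows. The optimal depths form a ladder with one rung per inventory level. About $n$ rungs are in regular use, they are about $n^{-2}$ apart, and so they span a window of width $1/n$. Until $T=n^4$ this window is narrower than the experiments, of size $T^{-1/4}$, that a learner has to make. Afterwards the inventory sweeps the quotes across the window at no cost, which is enough to fit a polynomial to $p$. From $n^{2\beta}$ on, one polynomial no longer suffices, and the loss follows the nonparametric rate for estimating $p'$ \cite{Stone}. At $n^{4\beta+1}$ the bandwidth reaches the spacing of the rungs, and the free information runs out. The remaining error is at first cheaper to tolerate than to correct. From $n^{8\beta-7}$ on, it pays to experiment around each rung separately.

\subsection*{Existing literature}
For known $p$, the control problem is treated in \cite{GLFT,Gueant,GM}. The inventory scale $\phi^{-1/4}$ is implicit in the closed-form approximations of \cite{GLFT}. Without inventory, the learning problem is dynamic pricing, where a well-behaved revenue peak costs $\sqrt T$ \cite{KL,BR}. It is also known that exogenous covariates can make exploration unnecessary \cite{BBK}. In our problem the useful variation is endogenous, since it is produced by the learner's own imperfect policy.

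Cesa-Bianchi et al.~\cite{CB} study online market making without inventory. Maran, Restelli and Stradi~\cite{MRS} add inventory constraints. From fill data alone, and with no regularity, they obtain regret $\tilde O(T^{2/3})$ against the best fixed quotes while keeping the inventory of order $\tilde O(T^{2/3})$. For two-sided queues with unknown demand and supply curves, Yang, Varma and Ying~\cite{YVY} trade queue length against regret down to $\tilde O(T^{5/6})$, relative to a fluid benchmark. Chen, Hong and Liu~\cite{CHL} learn congestion-dependent prices in a birth--death queue, with nearly matching bounds of square-root order in the number of regenerative cycles. These models are in several respects more general than ours, and the results are not directly comparable. We know of no earlier determination of the minimax regret against the optimal inventory-dependent quotes, jointly in the horizon, the inventory parameters and the smoothness.

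Several of our tools are borrowed. The algorithm combines optimism \cite{JOA}, self-normalised confidence sets \cite{APS}, local linear approximation \cite{WCS,LWS}, residual tests on all intervals \cite{DK}, and updates triggered by lack of fit \cite{HZY}. One partition in its analysis follows the zooming idea of \cite{KSU}. The lower bounds use uninformative prices \cite{BR} and Assouad's method \cite{Tsy}.

\subsection*{Our contributions}
We assume $\phi\bq^2\le1$ and that $p$ lies in the class of Definition~\ref{class}. For $n$ and $T$ above a constant, we prove that no strategy has worst-case regret of smaller order than $\Phi_\beta$. One algorithm attains $\Phi_2$ up to a factor $\ln^2T$ for all $(\bq,\phi)$. For $\beta>2$ it attains $\Phi_\beta$ up to a power of $\ln T$ whenever $\bq\ge n\ln n$.

Inventory can therefore make learning either harder or easier than dynamic pricing. For $\beta=2$ and $n=T^{1/9}$ the regret is $T^{5/9}$. For $\beta>2$, $n=T^{1/(2\beta)}$ and $\bq\ge n\ln n$, it is only $T^{1/\beta}$. We also prove that the guarantee of \cite{CSST} cannot be combined with robustness to the shape of $p$, by any method.

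The proofs rest on estimates for the Hamilton--Jacobi--Bellman (HJB) equation that are uniform in $(\bq,\phi)$, on an occupation inequality valid for every strategy, and on a contraction argument in which accurate quotes produce the data needed for more accurate ones.

\section{Main results}

Throughout, $\bq\ge1$ is an integer, $\phi\ge0$ and $\phi\bq^2\le1$. We write $w=1/n$. Then
\[
1\le n\le\bq\le n^2,\qquad \phi\le w^4,\qquad\text{and }\phi=w^4\text{ if }n<\bq .
\]

\begin{definition}\label{class}
Let $\beta\ge2$, $\ell=\lceil\beta\rceil$ and $K>1$. The class $\cF_\beta(K)$ consists of the functions $p:[0,1]\to[1/K,1]$ such that:
\begin{enumerate}
\item the derivatives up to order $\ell-1$ are bounded by $K$, and $p^{(\ell-1)}$ is H\"older with exponent $\beta-\ell+1$ and constant $K$;
\item $p'\le-1/K$;
\item the marginal revenue $\varrho(x)=x+p(x)/p'(x)$ satisfies $\varrho(0)\le-1/K$, $\varrho(1)\ge1/K$ and $\varrho(y)-\varrho(x)\ge(y-x)/K$ for $y\ge x$.
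\end{enumerate}
\end{definition}

Monotonicity of $\varrho$ is the usual condition $pp''/p'^2<2$ of \cite{Gueant}. We fix $\kappa>1$, put $p_0(x)=e^{-\kappa x}$, take $K$ so large that $p_0\in\cF_\beta(K/2)$, and write $\cF=\cF_\beta(K)$. Unless stated otherwise, constants $c,C,T_0$ and those implied by $\asymp$ are positive and depend only on $(\beta,K,\kappa)$. In particular, they do not depend on $(\bq,\phi,T)$ or on $p\in\cF$.

\subsection{The ergodic market making model}

\subsubsection*{The Hamiltonian}
For $z\in\mathbb R$ let $H(z)=\max_{x\in[0,1]}p(x)(x-z)$, with maximiser $d(z)$, and put
\[
a(z)=p(d(z)),\quad \Delta(x,z)=H(z)-p(x)(x-z),\quad G(z)=H(z)+H(-z)-2H(0).
\]
The derivative of $p(x)(x-z)$ is $p'(x)(\varrho(x)-z)$, and $\varrho$ is bi-Lipschitz. So $d=\varrho^{-1}$ on $[\varrho(0),\varrho(1)]$, and $d$ is constant on either side of this interval. It follows that $d$ and $-a$ are nondecreasing and Lipschitz, and are bi-Lipschitz on $[-1/K,1/K]$. Also $H'=-a\in[-1,-1/K]$, $H(0)\ge1/K$, $H(1)=0$ and $d(1)=1$. Integration gives
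\begin{equation}\label{static}
\begin{gathered}
c\min(z^2,|z|)\le G(z)\le Cz^2,\qquad \Delta(x,z)\ge c\,(x-d(z))^2,\\
\Delta(x,z)\le C(x-d(z))^2\quad\text{if }|z|\le1/K .
\end{gathered}
\end{equation}

\subsubsection*{The ergodic HJB equation and the ladder of quotes}
We look for an even value function $v$ with $v(0)=0$. Put $z_r=v(r)-v(r+1)$ for $-\bq\le r<\bq$, so that $z_{-1-r}=-z_r$. Since $H(1)=0$, the convention $z_{\bq}=1$ accounts for the withdrawn quote. The HJB equation then reads
\begin{equation}\label{HJB}
H(z_q)+H(z_{-q})=\gamma+\phi q^2,\qquad |q|\le\bq .
\end{equation}
The rungs of the ladder are $\psi(r)=d(z_r)$. At inventory $q$ the associated policy posts the bid at depth $\psi(q)$ and the ask at depth $\psi(-q)$. Let $\pi$ be the invariant law of the inventory under this policy, and put $\varepsilon=2H(0)-\gamma$ and $s_q=z_q-z_{q-1}=s_{-q}$. All proofs omitted from this section are in Appendix~\ref{app}.

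\begin{proposition}[The ladder]\label{ladder}
For $p\in\cF$, equation \eqref{HJB} has exactly one solution of this form. For a constant $c_0\in(0,1/2]$ the following hold.
\begin{enumerate}
\item[(i)] $\varepsilon\asymp w^2$.
\item[(ii)] For $0\le q\le\bq$, the sequence $\min(z_q,1)$ is nondecreasing and
\[
cw^2(q+1)\le z_q\le C\Big(w+w^2q+\frac1{\bq+1-q}\Big).
\]
Hence $|z_q|\le C$ and $0\le-v(q)\le C(w^2q^2+\ln(2+|q|))$ for all $q$.
\item[(iii)] $s_q\asymp w^2$ for $|q|\le c_0n$.
\item[(iv)] If $1\le A\le c_0n$ and $4An\le\bq$, then $cw^2/A^2\le s_q\le CA^2w^2$ for $|q|\le An$.
\item[(v)] The law $\pi$ is even, $\pi(q)\asymp w$ for $|q|\le n/2$, and $\pi(j)\le\pi(q)e^{-cw^2(j^2-q^2)}$ for $0\le q\le j$.
\end{enumerate}
\end{proposition}

We next compare two fill functions $p,\hat p\in\cF$. Hats mark the objects that belong to $\hat p$. For $0\le q<\bq$ let $\alpha_q$ and $\alpha'_q$ be the averages of $\hat a(z)$ and $\hat a(-z)$ over $z$ between $z_q$ and $\hat z_q$. Define even weights $\omega$ and errors $e_q$ by
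\[
\omega(0)=\pi(0),\qquad \frac{\omega(q+1)}{\omega(q)}=\frac{\alpha_q}{\alpha_q'},\qquad e_q=(\hat H-H)(z_q)+(\hat H-H)(z_{-q}).
\]

\begin{lemma}[Comparison]\label{compare}
For $0\le q\le j$ we have $\omega(j)\le\omega(q)e^{-cw^2(j^2-q^2)}$, and hence $\sum_{j>q}\omega(j)\le Cn\,\omega(q)$. The difference $\hat\gamma-\gamma$ is the $\omega$-weighted mean of $(e_q)_{|q|\le\bq}$, and
\begin{equation}\label{green}
\omega(q)|\hat z_q-z_q|\le K\sum_{j>q}\omega(j)\,|e_j-(\hat\gamma-\gamma)|,\qquad 0\le q<\bq .
\end{equation}
In particular, $|\hat\gamma-\gamma|\le C\|\hat p-p\|_\infty$ and $\max_r|\hat z_r-z_r|\le Cn\|\hat p-p\|_\infty$.
\end{lemma}

\subsection{Learning and regret}
Let $\tau_k$ be the time of the $k$th market order and $q_k$ the inventory just before it. Put $r_k=q_k$ if the order arrives on the bid side and $r_k=-q_k$ otherwise. Let $x_k$ be the depth that it meets and $Y_k$ the fill indicator. The optimal depth for this order is $\psi(r_k)$, and
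\begin{equation}\label{jump}
v(q_{k+1})-v(q_k)=-Y_kz_{r_k}.
\end{equation}
If $r_k=\bq$, we call the order \emph{blocked} and set $x_k=1$, $Y_k=0$. A blocked order is not an observation of $p$, and a condition ``$x_k\in I$'' always excludes it. We write $L=\ln T$ and $M=\lceil4T\rceil$.

\subsubsection*{The learning algorithm}
Take the dyadic grid on $[0,1]$ with mesh in $(1/(2T),1/T]$. Let $\mathcal I$ be the family of intervals with endpoints on this grid, closed on the left and open on the right except at $1$. Put $\bu(x)=(1,x)^\top$ and $\|y\|_V^2=y^\top Vy$, and define
\begin{align*}
V_{I,m}&=\mathrm{Id}+\sum_{k\le m,\,x_k\in I}\bu(x_k)\bu(x_k)^\top,\\
Z_m(\hat p)&=\max_{I\in\mathcal I}\Big\|\sum_{k\le m,\,x_k\in I}(Y_k-\hat p(x_k))\,\bu(x_k)\Big\|_{V_{I,m}^{-1}}.
\end{align*}

\begin{algorithm}
\caption{Optimistic quoting with a test of fit}\label{alg}
\begin{enumerate}
\item Start with $m=0$ observed orders.
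\item Choose $\hat p$ maximising $\gamma(\hat p)$ over $\{\hat p\in\cF:Z_m(\hat p)\le2\sqrt L\}$. If this set is empty, take $\hat p=p_0$.
\item Quote the ladder $\hat\psi$ of $\hat p$. After each new order update $m$, and return to (2) if $Z_m(\hat p)>8\sqrt L$.
\end{enumerate}
\end{algorithm}

The class $\cF$ is compact in $C^1$, and $\gamma$ and $Z_m$ are continuous. So the maximiser exists and can be chosen measurably. The algorithm uses $(T,\beta,K,\bq,\phi)$. It has no bandwidth and no exploration schedule. We make no claim about its running time.

\subsubsection*{Regret bounds}

\begin{theorem}[Upper bound]\label{upper}
For $T\ge T_0$ and every $p\in\cF$, Algorithm~\ref{alg} satisfies
\[
\cR_p(T)\le C\,\Phi_2(T,n)\ln^2T .
\]
If $\beta>2$ and $\bq\ge n\ln n$, it also satisfies $\cR_p(T)\le C\,\Phi_\beta(T,n)(\ln T)^C$.
\end{theorem}

Let $\cU$ be the intersection of $\cF$ with a ball of arbitrary fixed radius about $p_0$ in the H\"older norm of Definition~\ref{class}. The constants in the next two theorems may depend on this radius.

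\begin{theorem}[Lower bound]\label{lower}
There are $c,n_0,T_0$ such that, for $n\ge n_0$ and $T\ge T_0$, every strategy satisfies
\[
\sup_{p\in\cU}\cR_p(T)\ge c\,\Phi_\beta(T,n).
\]
\end{theorem}

\begin{theorem}[The price of trusting the exponential model]\label{trade}
Fix $(\bq,\phi)$ with $n\ge n_0$. There are $c,T_0$, now also depending on $(\bq,\phi)$, such that for $T\ge T_0$ every strategy satisfies
\[
\max\{1,\cR_{p_0}(T)\}\cdot\sup_{p\in\cU}\cR_p(T)\ge cT .
\]
\end{theorem}

So a strategy with regret $O(\ln^2T)$ at $p_0$ has worst-case regret $\Omega(T/\ln^2T)$ on every neighbourhood of $p_0$. Conversely, a strategy with regret $O(\sqrt T)$ on a neighbourhood pays $\Omega(\sqrt T)$ at $p_0$ itself.

\begin{corollary}\label{worst}
Let $T\ge T_0$. For $\beta=2$,
\[
cT^{5/9}\le\sup_{\phi\bq^2\le1}\ \inf_{\mathrm{strategies}}\ \sup_{p\in\cF}\cR_p(T)\le CT^{5/9}\ln^2T .
\]
For $\beta>2$, with the outer supremum further restricted to $\bq\ge n\ln n$, the same holds with exponent $(4\beta-3)/(8\beta-7)$ and a constant power of $\ln T$.
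\end{corollary}

\begin{proof}
By \eqref{Phi}, the function $n\mapsto\Phi_\beta(T,n)$ is largest at $n=T^{1/(8\beta-7)}$. This value is realised by $\phi=n^{-4}$ and $\bq=\lfloor n^2\rfloor$. Apply Theorems~\ref{upper} and~\ref{lower}.
\end{proof}

We prove Theorem~\ref{upper} in four steps. The first applies to all strategies and is also used for the lower bounds, which are proved in Appendices~\ref{app:lower} and~\ref{app:trade}.

\subsubsection*{Step 1: Performance gap and occupation of the ladder}
Put $\Delta_k=\Delta(x_k,z_{r_k})\in[0,C]$ and
\begin{gather*}
\cG_m=\sum_{k\le m}\Delta_k,\qquad \Gamma(t)=\E\sum_{\tau_k\le t}\Delta_k,\\
\cE_m=\sum_{k\le m}(x_k-\psi(r_k))^2,\qquad N_m(r)=\#\{k\le m:r_k=r\}.
\end{gather*}
By \eqref{static}, $\cE_m\le C\cG_m$.

\begin{lemma}\label{identity}
The constant in \eqref{HJB} is $\gamma(p)$. For every strategy,
\[
\cR_p(T)\le\Gamma(T)\le\E\cG_M+C,\qquad \Gamma(t)\ge\E\cG_{\lfloor t\rfloor}-C .
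\]
If $T\ge n^2$, then also $\cR_p(T)\ge c\,\Gamma(T/2)-C\ln(2n)$.
\end{lemma}

The next lemma says that any strategy with accurate quotes visits the rungs in nearly the optimal proportions.

\begin{lemma}[Occupation]\label{occ}
Let $X_m=\sqrt{N_m(0)/\pi(0)}$. For every strategy, with probability at least $1-C/T$, for all $m\le M$ and $1\le R\le\bq$,
\begin{align}
\sum_{k\le m}\big[(x_k-d(0))^2+\phi q_k^2\big]&\le C\big(\cG_m+w^2m+\sqrt{mL}\big),\label{occa}\\
\sum_{|r|\le R}\big(\sqrt{N_m(r)}-X_m\sqrt{\pi(r)}\big)^2&\le CR^2(RL+\cE_m).\label{occb}
\end{align}
Inequality \eqref{occa} also holds in expectation, without the term $\sqrt{mL}$.
\end{lemma}

\subsubsection*{Step 2: Optimism}
Put $R_*=\lceil C_*n\sqrt L\rceil$, where $C_*$ is a sufficiently large constant.

\begin{proposition}\label{optim}
Under Algorithm~\ref{alg}, for $T\ge T_0$, there is an event $\Omega_T$ of probability at least $1-C/T$ on which \eqref{occa} and \eqref{occb} hold and, for all $1\le m\le M$,
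\[
Z_m(p)\le2\sqrt L,\qquad |q_{m+1}|\le R_*,\qquad \cG_m\le CL^2\,\Phi_2(m,n).
\]
\end{proposition}

\subsubsection*{Step 3: Self-exploration}
In this step we assume
\begin{equation}\label{range}
\beta>2,\qquad \bq\ge n\ln n,\qquad n^4\le T\le n^{8\beta-7},\qquad T\ge T_0 .
\end{equation}
Then $n$ is large, $L\asymp\ln n$ and $4R_*\le\bq\le\sqrt T$. Let $W=\{r:|r|\le R_*\}$. We write $A\lesssim B$ for $A\le CL^CB$. The following lemma shows that the error in the quotes is controlled by the error in the slope of $p$, with no loss of a power of $n$.

\begin{lemma}[Stability]\label{stab}
Assume \eqref{range}. Let $\hat p\in\cF$, $g=\hat p-p$ and $\zeta_r=|g'(\psi(r))|+n|g(\psi(r))|$. Suppose that $\zeta_r\le\bar\zeta$ for $|r|\le2R_*$, where $1/T\le\bar\zeta\le w/L$. Then, for $r\in W$, we have $|\hat\psi(r)-\psi(r)|\le C\bar\zeta$ and
\[
\pi(r)|\hat\psi(r)-\psi(r)|^2\le C\Big(\pi(r)\zeta_r^2+w\sum_{j\in W}\pi(j)\zeta_j^2+T^{-2}\Big).
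\]
\end{lemma}

\begin{proposition}\label{self}
Assume \eqref{range}. On $\Omega_T$, for every $h\in[w^2,w]$,
\[
\cG_M\lesssim wh^{-3}+Th^{2\beta-2}.
\]
\end{proposition}

\subsubsection*{Step 4: Proof of Theorem~\ref{upper}}
By Lemma~\ref{identity} it is enough to bound $\E\cG_M$. Since $\cG_M\le CT$, the complement of $\Omega_T$ contributes at most $C$. Proposition~\ref{optim} now gives the first assertion. It also gives the second when $T\le n^4$ or $T\ge n^{8\beta-7}$, because there $\Phi_\beta=\Phi_2$. In the remaining range, apply Proposition~\ref{self} with $h$ the point of $[w^2,w]$ nearest to $(w/T)^{1/(2\beta+1)}$. For this choice $wh^{-3}+Th^{2\beta-2}\le2\Phi_\beta(T,n)$. \qed

\section{Conclusion}
Self-exploration survives the loss of the exponential form, but only over a range of horizons set by the inventory scale $n$ and the smoothness of $p$. Beyond that range the ladder of quotes becomes a burden, since each rung has to be learned separately.

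Several questions remain open. We have not determined the logarithmic factors. For $\beta>2$ and $\bq<n\ln n$, our bounds match only when $T\le n^4$ or $T\ge n^{8\beta-7}$. The analysis uses the symmetry of the two sides and does not cover adverse selection. Finally, it would be useful to have a computationally efficient algorithm with the same guarantees.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{ladder}}
The function $H$ is a decreasing bijection of $\mathbb R$, and $z_{-q}=-z_{q-1}$ for $q\ge0$. Given $\gamma$, the equations \eqref{HJB} for $q=\bq,\dots,1$ therefore determine $z_{\bq-1},\dots,z_0$ as continuous increasing functions of $\gamma$. The remaining equation, $2H(z_0)=\gamma$, then has exactly one root.

For $0\le q\le\bq$, equation \eqref{HJB} can be written as $H(z_{q-1})-H(z_q)=\varepsilon+G(z_{q-1})-\phi q^2$. Hence
\begin{equation}\label{ric}
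s_q=\vartheta_q\big(\varepsilon+G(z_{q-1})-\phi q^2\big)\quad\text{for some }\vartheta_q\in[1,K].
\end{equation}
Subtracting consecutive equations gives
\begin{equation}\label{diff}
b_q's_q-b_qs_{q+1}=\phi(2q+1),\qquad0\le q<\bq,
\end{equation}
where $b_q$ is the average of $a$ between $z_q$ and $z_{q+1}$, and $b_q'$ is its average between $-z_q$ and $-z_{q-1}$. So $s_q\le0$ implies $s_{q+1}\le0$. As $z_{\bq}=1$, we obtain
\begin{equation}\label{uni}
s_q\le0\quad\Longrightarrow\quad z_{q-1}\ge z_q\ge1 .
\end{equation}
Thus $\min(z_q,1)$ is nondecreasing. Since $s_0=2z_0$, we also get $z_0>0$. Therefore $\varepsilon=2(H(0)-H(z_0))>0$, and $\varepsilon\le2z_0\le K\varepsilon$.

\emph{Upper bound in (ii).} For a constant $A\ge1$ put
\[
y_q=A\sqrt\phi\,(q+1)+A^2\phi^{1/4}+\frac A{\bq+A-q},
\]
so that $y_{\bq}\ge1$. For $1\le q\le\bq$, the quantity $y_q-y_{q-1}+\phi q^2$ is the sum of
\[
A\sqrt\phi,\qquad\frac A{(\bq+A-q)(\bq+A+1-q)},\qquad\phi q^2 .
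\]
Using $\phi\le\phi q^2\le1$, each of these is at most $(2/A)\min(y_{q-1},y_{q-1}^2)$. For large $A$ their sum is at most $G(y_{q-1})$, by \eqref{static}. Since $|H'|\le1$ and $\varepsilon>0$, this gives $H(y_q)+H(-y_{q-1})\ge\gamma+\phi q^2$. Comparing with \eqref{HJB}, we see that $z_q\le y_q$ implies $z_{q-1}\le y_{q-1}$. This proves the upper bound, and summing it gives the bound on $v$.

\emph{Part (i).} Let $m=\lfloor n/2\rfloor$. For $0\le q\le m$ we have $z_q\le Cw$ and $\phi q^2\le w^2$. If $\varepsilon\ge w^2$, summing \eqref{ric} gives $(m+1)(\varepsilon-w^2)\le z_m+z_0\le Cw$. So $\varepsilon\le Cw^2$.

Now let $m=\lfloor n\rfloor$ and suppose that $\varepsilon\le cw^2$ with $c$ small. Induction in \eqref{ric} gives $G(z_{q-1})\le\varepsilon$ and $z_q\le2K\varepsilon(q+1)$ for $0\le q\le m$. Then $z_m<1$. It follows that $m<\bq$, so $\phi=w^4$, and that $s_m>0$, by \eqref{uni}. Now \eqref{ric} yields $w^2/4\le\phi m^2<2\varepsilon$, a contradiction.

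\emph{Part (iii) and the lower bound in (ii).} Choose $c_0$ so that $\phi q^2\le\varepsilon/2$ for $0\le q\le c_0n$. For these $q$, \eqref{ric} gives $\varepsilon/2\le s_q\le Cw^2$, and so $z_q\ge(q+1)\varepsilon/2$. By monotonicity, $z_q\ge cw$ for $q\ge\lfloor c_0n\rfloor$. This proves the lower bound for $q\le C_1n$, for any constant $C_1$. For $q>C_1n$ with $C_1$ large, we have $\phi=w^4$ and $\phi q^2\ge2\varepsilon$. Then either $z_q\ge1\ge w^2q$, or $s_q>0$ and \eqref{ric} gives $Cz_q^2\ge G(z_{q-1})\ge w^4q^2/2$.

\emph{Part (iv).} Here $\phi=w^4$. After decreasing $c_0$, we have $z_q\le CAw<1/2$, and so $s_q>0$, for $0\le q\le2An$. The upper bound follows from \eqref{ric}. By \eqref{diff},
\[
s_q\ge\phi(2q+1)+(1-CAw)s_{q+1}\qquad\text{when }q+1\le2An .
\]
Iterating this $\lfloor n/A\rfloor$ times from $q\le An$ gives $s_q\ge c\phi\,(n/A)^2=cw^2/A^2$.

\emph{Part (v).} Detailed balance reads
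\begin{equation}\label{db}
\pi(q)a(z_q)=\pi(q+1)a(-z_q),\qquad0\le q<\bq .
\end{equation}
So $e^{-Cz_q}\le\pi(q+1)/\pi(q)\le e^{-cz_q}$, and (v) follows from (ii). \qed

\subsection{Proof of Lemma~\ref{compare}}
Both $z_q$ and $\hat z_q$ are at least $cw^2(q+1)$. Hence $\alpha_q/\alpha_q'\le e^{-cw^2(q+1)}$, which gives the bounds on $\omega$. Put $F_q=\omega(q)\alpha_q(\hat z_q-z_q)$ for $0\le q<\bq$, and $F_{\bq}=0$. Subtract the two HJB equations at $q$, multiply by $\omega(q)$, and use $\omega(q)\alpha'_{q-1}=\omega(q-1)\alpha_{q-1}$. This gives
\[
F_{q-1}-F_q=\omega(q)(\hat\gamma-\gamma-e_q)\quad(q\ge1),\qquad -2F_0=\omega(0)(\hat\gamma-\gamma-e_0).
\]
Summation yields the formula for $\hat\gamma-\gamma$ and, since $\alpha_q\ge1/K$, inequality \eqref{green}. The last assertions follow from $|e_q|\le C\|\hat p-p\|_\infty$. \qed

\subsection{Proof of Lemma~\ref{identity}}
Define $\cR(t)$ using the constant $\gamma$ of \eqref{HJB}. Dynkin's formula, \eqref{jump} and \eqref{HJB} give
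\[
\cR(t)=\Gamma(t)+\E v(Q_t).
\]
Here $v$ is bounded and $\Gamma\ge0$, with equality for the policy $\psi$. So $\gamma=\gamma(p)$. Since $v\le0$, we have $\cR\le\Gamma$. The number of orders up to time $t$ is Poisson with mean $2t$, and its tail bounds give both comparisons between $\Gamma$ and $\E\cG$.

By Proposition~\ref{ladder}(ii), $\Gamma(t)-\cR(t)\le C(w^2\E Q_t^2+\ln(2n))$. If $n=\bq$, this proves the last assertion. Otherwise $\phi=w^4$, and for almost every $t$,
\[
\cR'(t)\ge-\varepsilon+\phi\,\E Q_t^2\ge cw^2\big(\Gamma(t)-\cR(t)-C\ln(2n)\big).
\]
As $\cR(0)=0$ and $\Gamma$ is nonnegative and nondecreasing, integration gives
\[
\cR(T)\ge(1-e^{-cw^2T/2})\,\Gamma(T/2)-C\ln(2n).
\]
This is the claim, since $w^2T\ge1$. \qed

\subsection{Proof of Lemma~\ref{occ}}
Condition on the history before order $k$, including $\tau_k$ and both quotes. The side of the order is then a fair coin, so by \eqref{HJB}
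\begin{equation}\label{coin}
H(z_{r_k})\text{ has conditional mean }(\gamma+\phi q_k^2)/2 .
\end{equation}
Let $\Delta_k^\circ=H(0)$ for a blocked order and $\Delta_k^\circ=\Delta(x_k,0)$ otherwise. In both cases $\Delta_k^\circ\ge c(x_k-d(0))^2$. By \eqref{jump} and \eqref{coin}, the variables
\[
\Delta_k^\circ+\tfrac12\phi q_k^2-\Delta_k-\tfrac12\varepsilon-\big(v(q_{k+1})-v(q_k)\big)
\]
are bounded martingale differences. Sum them and use $v\le0$. The Azuma--Hoeffding inequality gives \eqref{occa}, and taking expectations gives its other version.

For \eqref{occb}, drop the index $m$ and let $\cE(r)$ be the part of $\cE_m$ that comes from orders with $r_k=r$. Apply Azuma--Hoeffding along the successive visits to each level. A union bound over the $O(T)$ reachable levels and the number of visits shows that, with probability at least $1-C/T$, for all $m\le M$,
\begin{align*}
|N(r)-N(-r)|&\le C\sqrt{(N(r)+N(-r))L},\\
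\Big|\sum_{k\le m,\,r_k=r}Y_k-N(r)a(z_r)\Big|&\le C\sqrt{N(r)(L+\cE(r))}\qquad(r<\bq).
\end{align*}
The second line also uses $|p(x_k)-a(z_r)|\le K|x_k-\psi(r)|$ and Cauchy--Schwarz.

For $0\le r<\bq$, fills with $r_k=r$ move $|Q|$ from $r$ to $r+1$, and fills with $r_k=-1-r$ move it back. So their numbers differ by at most one. Put $X(r)=\sqrt{N(r)/\pi(r)}$. Using $|\sqrt A-\sqrt B|=|A-B|/(\sqrt A+\sqrt B)$ and \eqref{db}, we obtain
\begin{align*}
\pi(r)\big(X(r)-X(-r)\big)^2&\le CL,\\
\pi(r)\big(X(r)-X(-1-r)\big)^2&\le C\big(L+\cE(r)+\cE(-1-r)\big).
\end{align*}
Follow the chain $0,-1,1,-2,2,\dots$, along which $\pi$ is nonincreasing. Cauchy--Schwarz gives $\pi(r)(X(r)-X(0))^2\le CR(RL+\cE_m)$ for $|r|\le R$. Summing over $r$ proves \eqref{occb}. \qed

\subsection{Proof of Proposition~\ref{optim}}
Let $\hat p_k$ be the model in force at order $k$ and put $g_k=\hat p_k-p$. The event $\Omega_T$ is the intersection of the event in Lemma~\ref{occ} with three events introduced below.

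\emph{Confidence sets.} We use \cite[Theorem 1]{APS} in the following form. Let $\bu_k$ be predictable vectors, let $\xi_k$ be conditionally centred Bernoulli variables, and put $V_m=\mathrm{Id}+\sum_{k\le m}\bu_k\bu_k^\top$. Then, with probability at least $1-\delta$,
\[
\Big\|\sum_{k\le m}\xi_k\bu_k\Big\|_{V_m^{-1}}^2\le\tfrac12\ln\big(\sqrt{\det V_m}/\delta\big)\qquad\text{for all }m .
\]
Here $\det V_{I,m}\le(1+m)^2$ and $|\mathcal I|\le4T^2$. Taking $\delta=T^{-3}$ gives $Z_m(p)\le2\sqrt L$ for all $m\le M$, with probability at least $1-4/T$. On this event, for $k\le M$ and $I\in\mathcal I$,
\begin{equation}\label{fit}
\gamma(\hat p_k)\ge\gamma(p),\qquad\Big\|\sum_{j<k,\,x_j\in I}g_k(x_j)\bu(x_j)\Big\|_{V_{I,k-1}^{-1}}\le10\sqrt L .
\end{equation}
We shall also use the elementary bound $\|\sum_jy_j\bu(x_j)\|_{V^{-1}}^2\le\sum_jy_j^2$, valid when $V\succeq\sum_j\bu(x_j)\bu(x_j)^\top$.

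\emph{The inventory.} Suppose that $|q_k|=j\ge1$. By Proposition~\ref{ladder}(ii) applied to $\hat p_k$, a step towards zero is more likely than a step away by at least $cw^2j$. Let $U_k=\exp(\alpha w^2q_k^2)$ for a small constant $\alpha>0$. Since $w^2j\le1$, the conditional mean of $U_{k+1}-U_k$ is at most
\[
U_k\big(\alpha w^2-c\alpha w^4j^2+C\alpha^2w^4j^2\big)\le C .
\]
The bound $C$ also holds at $j=0$. By optional stopping, $\PP(\max_{k\le M+1}U_k\ge T^2)\le C/T$. Outside this event $|q_k|\le\min(R_*,M)$ for $k\le M+1$. Then $|\hat v(q_k)|\le CL$ for the value function $\hat v$ of any model in $\cF$.

\emph{The number of updates.} Let $S_m$ be the sum of $|g_k(x_k)|$ over unblocked $k\le m$. Suppose that a model with error $g$ is chosen after order $m_1$ and rejected after order $m_2\le M$, because of the interval $I$. In the norm $V_{I,m_2}^{-1}$, the sum of $g(x_k)\bu(x_k)$ over $x_k\in I$ exceeds $6\sqrt L$ when taken over $k\le m_2$. It is at most $4\sqrt L$ when taken over $k\le m_1$. Hence the sum of $g(x_k)^2$ over $m_1<k\le m_2$ with $x_k\in I$ is at least $4L$. As $|g|\le1$, there are at most $S_m/(4L)$ rejections up to order $m$.

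\emph{The gap.} Write $z=z_{r_k}$ and $\hat z=\hat z_{r_k}$, where hats refer to $\hat p_k$. Since $x_k=\hat d(\hat z)$,
\[
\Delta_k=[H(z)-\hat H(\hat z)]+g_k(x_k)(x_k-\hat z)+p(x_k)(z-\hat z).
\]
All terms vanish for a blocked order. By \eqref{coin} the first term has conditional mean $(\gamma-\hat\gamma)/2$, which is nonpositive under \eqref{fit}. By \eqref{jump} the last term has the same conditional mean as $(\hat v-v)(q_{k+1})-(\hat v-v)(q_k)$. These increments telescope between updates, and so contribute at most $CL$ per model. By Azuma--Hoeffding the martingale remainder is at most $C\sqrt{mL}$ for all $m\le M$, with probability at least $1-1/T$. Therefore
\begin{equation}\label{GS}
\cG_m\le C(S_m+L\sqrt m).
\end{equation}

\emph{The error on one interval.} Fix $I\in\mathcal I$ and let $N_I=\#\{k\le m:x_k\in I\}$. On $I$ we can write $g_k=\mathbf t^\top\bu+\chi$ with $|\mathbf t|\le C$ and $|\chi|\le C|I|^2$. With $V=V_{I,k-1}$ we have $V\mathbf t=\mathbf t+\sum_{j<k,\,x_j\in I}(g_k-\chi)(x_j)\bu(x_j)$. So \eqref{fit} gives $\|\mathbf t\|_V\le C(\sqrt L+|I|^2\sqrt{N_I})$. For $x_k\in I$ it follows that
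\[
|g_k(x_k)|\le C\big(\sqrt L+|I|^2\sqrt{N_I}\big)\|\bu(x_k)\|_{V^{-1}}+C|I|^2 .
\]
Each $\|\bu(x_k)\|_{V^{-1}}^2$ is at most $2$ and equals $\det V_{I,k}/\det V_{I,k-1}-1$. So these squares sum to at most $CL$. By Cauchy--Schwarz and \eqref{GS}, every partition $\mathcal P\subset\mathcal I$ of $[0,1]$ satisfies
\begin{equation}\label{master}
\cG_m\le CL\sqrt m+C\sum_{I\in\mathcal P}\big(L\sqrt{N_I}+\sqrt L\,|I|^2N_I\big).
\end{equation}

\emph{A uniform partition.} Let $\sigma=\max(w,m^{-1/4})$. Use cells of dyadic length $h$, where $h\le(\sigma/m)^{1/5}<2h$. Then $h\le\sigma$, and each of $\sqrt m$, $\sqrt{m\sigma/h}$ and $1/(\sigma h)$ is at most $Cmh^2$. Apply Cauchy--Schwarz with weights $1+\operatorname{dist}(I,d(0))^2/\sigma^2$, whose reciprocals sum to at most $C\sigma/h$. By \eqref{occa},
\[
\sum_I\sqrt{N_I}\le C\big(m\sqrt L+\cG_m/\sigma^2\big)^{1/2}(\sigma/h)^{1/2}\le CL^{1/4}mh^2+C\sqrt{\cG_m\,mh^2}.
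\]
Inserting this in \eqref{master} and solving for $\cG_m$ gives
\[
\cG_m\le CL^2mh^2\le CL^2\max\{\sqrt m,\ m^{3/5}w^{2/5}\}.
\]

\emph{A partition adapted to the ladder.} Let $\mathcal S$ be the set of rungs $\psi(r)$ with $|r|\le\min(R_*,\bq)$, and let $\eta=cL^{-1/4}$. Starting from $[0,1]$, halve a cell $I$ as long as $|I|>\max\{m^{-1/2},\eta\operatorname{dist}(I,\mathcal S)\}$. At most $C|\mathcal S|/\eta$ cells of each length are halved, so $|\mathcal P|\le CnL^{7/4}$. In the resulting partition $\sum_I|I|^2N_I\le1+\eta^2\cE_m$. For small $c$, the term containing $\cE_m$ is absorbed by the left side of \eqref{master}. Hence $\cG_m\le CL\sqrt{m|\mathcal P|}\le CL^2\sqrt{nm}$. \qed

\subsection{Proof of Lemma~\ref{stab}}
Let $|r|\le2R_*$ and $x=\psi(r)$. Then $|z_r|\le Cw\sqrt L\le1/K$, so $\hat\varrho(\hat d(z_r))=z_r=\varrho(x)$. Consequently
\begin{equation}\label{local}
|\hat d(z_r)-x|\le K|\hat\varrho(x)-\varrho(x)|\le C\zeta_r,\qquad|\hat a(z_r)-a(z_r)|\le C\zeta_r .
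\end{equation}
Also $(\hat H-H)(z_r)=g(x)(x-z_r)+\hat\Delta(x,z_r)$. By \eqref{static} this is at most $C(w\zeta_r+\zeta_r^2)\le Cw\zeta_r$ in absolute value. Thus $|e_j|\le Cw(\zeta_j+\zeta_{-j})$ for $|j|\le2R_*$, while $|e_j|\le C$ for all $j$.

For large $C_*$, Lemma~\ref{compare} gives $\omega(j)\le T^{-4}\omega(q)$ whenever $j^2-q^2\ge R_*^2$. Hence $|\hat\gamma-\gamma|\le Cw\bar\zeta$, and \eqref{green} gives $|\hat z_q-z_q|\le C\bar\zeta$ for $0\le q\le R_*$. By \eqref{local},
\begin{equation}\label{psid}
|\hat\psi(r)-\psi(r)|\le C(\zeta_r+|\hat z_r-z_r|).
\end{equation}
Together with $z_{-1-r}=-z_r$, this proves the first assertion.

For $0\le q\le R_*$ we now know that $\alpha_q$ and $\alpha'_q$ are within $C\bar\zeta$ of $a(z_q)$ and $a(-z_q)$. Since $R_*\bar\zeta\le C$, equation \eqref{db} gives $\omega\asymp\pi$ on $W$. Apply Cauchy--Schwarz to \eqref{green}, and bound the weighted variance of $e$ by its second moment. For $0\le q\le R_*$ this yields
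\[
\omega(q)|\hat z_q-z_q|^2\le Cn\sum_j\omega(j)e_j^2\le Cw\sum_{j\in W}\pi(j)\zeta_j^2+CT^{-2}.
\]
The second assertion follows from \eqref{psid} and symmetry. \qed

\subsection{Proof of Proposition~\ref{self}}
We work on $\Omega_T$, where $r_k\in W$ for all $k\le M$. In particular, no order is blocked and $\cG_m\le C\cE_m$. Put $m_0=\lceil n^4L^\nu\rceil$ for a large constant $\nu$. Until the last paragraph, the powers of $L$ hidden in $\lesssim$ do not depend on $\nu$. Fix $m,m'$ with $m_0\le m<m'\le\min(2m,M)$. We bound $\cE_{m'}-\cE_m$ by examining where the first $m$ quotes were placed.

\emph{Occupation.} The vector $(\sqrt{N_m(r)})_{r\in W}$ has norm $\sqrt m$, and $\pi(W)\ge1-T^{-3}$. So by the triangle inequality, $X_m$ may be replaced by $\sqrt m$ in \eqref{occb} with $R=R_*$. This gives
\begin{equation}\label{hell}
\sum_{r\in W}\big(\sqrt{N_m(r)}-\sqrt{m\pi(r)}\big)^2\lesssim n^2(n+\cE_m),
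\end{equation}
and the same holds for $m'$.

\emph{Few cells are undersampled.} Let $h_-\asymp w^2L^2$ and $h_+\asymp w/L$ be dyadic, and consider the dyadic cells of a length $h\in[h_-,h_+]$. For a cell $I$ let $W_I$ be the set of $r\in W$ with $\psi(r)$ in the middle third of $I$. Call $I$ \emph{poor} if it contains fewer than $m\pi(W_I)/4$ of $x_1,\dots,x_m$.

For a poor cell there are two possibilities. If $\sum_{r\in W_I}N_m(r)<m\pi(W_I)/2$, then $W_I$ contributes at least $cm\pi(W_I)$ to \eqref{hell}. Otherwise at least $m\pi(W_I)/4$ orders with $r_k\in W_I$ have $|x_k-\psi(r_k)|\ge h/3$. Since $n\le1/h$, we conclude that
\begin{equation}\label{poor}
\sum_{I\text{ poor}}\pi(W_I)\lesssim\frac{n+\cE_m}{mh^2}.
\end{equation}

To each $r\in W$ attach the $2\ell$ consecutive cells next to the one containing $\psi(r)$, taken on the left if $r\ge0$ and on the right if $r<0$. These cells lie in $[\psi(-R_*),\psi(R_*)]$. A rung $\psi(j)$, $j\in W$, in one of them either has $|j|\le|r|$ or lies within $Ch$ of $d(0)$. In the second case $|j|\le Cn^2h\le n/2$. In both cases $\pi(j)\ge c\pi(r)$. By Proposition~\ref{ladder}(iv), neighbouring rungs in $W$ are between $cw^2/L$ and $Cw^2L$ apart. Hence
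\begin{equation}\label{mass}
\pi(W_I)\ge\frac{c\,h\,\pi(r)}{w^2L}\qquad\text{if $I$ is attached to $r$},
\end{equation}
and each cell is attached to at most $ChL/w^2$ indices. These indices therefore have total mass at most $CL^2\pi(W_I)$. Call $r$ \emph{bad at scale $h$} if one of its cells is poor, and \emph{good} otherwise. By \eqref{poor},
\begin{equation}\label{bad}
\pi\{r\in W:r\text{ is bad at scale }h\}\lesssim\frac{n+\cE_m}{mh^2}.
\end{equation}

\emph{Interpolation.} Let $g=g_k$ with $m<k\le m'$. Suppose that a cell $I$ contains at least $N>0$ of $x_1,\dots,x_m$. Pairing the vector in \eqref{fit} with $(1,0)^\top$ shows that the average of $g$ over the depths $x_j\in I$, $j<k$, is $O(\sqrt{L/N})$. So $|g|\le C\sqrt{L/N}$ at some point of $I$.

If this holds for $2\ell$ consecutive cells, we get $\ell$ such points that are at least $h$ apart. Apply Lagrange interpolation at these points to a Taylor polynomial of $g$ of degree $\ell-1$. For $A\ge1$ and $x$ within $Ah$ of the cells, this gives $|g(x)|+h|g'(x)|\le CA^\ell(\sqrt{L/N}+h^\beta)$. As $n\le1/h$,
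\begin{equation}\label{interp}
|g'(x)|+n|g(x)|\le CA^\ell\big(h^{-1}\sqrt{L/N}+h^{\beta-1}\big).
\end{equation}

\emph{A uniform bound.} By Proposition~\ref{optim},
\[
\frac{n+\cE_m}{mw^2}\lesssim(n^4/m)^{2/5}\le L^{-2\nu/5}.
\]
For large $\nu$, \eqref{bad} therefore shows that some $|r|\le n/2$ is good at scale $h_+$. By \eqref{mass}, each of its cells contains at least $cm/L^2$ depths. All rungs with $|j|\le2R_*$ lie within $CL^2h_+$ of these cells. So \eqref{interp} verifies the hypothesis of Lemma~\ref{stab} for every $g_k$ with $m<k\le m'$, with
\[
\bar\zeta=CL^C\big(n/\sqrt m+w^{\beta-1}\big).
\]
Indeed $\bar\zeta\le w/L$ when $\nu$ and $T_0$ are large, because $\beta>2$.

\emph{A mean-square bound.} Fix a dyadic $h\in[h_-,h_+]$. Let $h(r)$ be the smallest dyadic scale in $[h,h_+]$ at which $r$ is good. If it exists, \eqref{mass} and \eqref{interp} give
\[
\zeta_r^2\lesssim h(r)^{2\beta-2}+\frac{w^2}{m\pi(r)h^3},
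\]
and either $h(r)=h$ or $r$ is bad at scale $h(r)/2$. If it does not exist, then $r$ is bad at scale $h_+$ and $\zeta_r^2\lesssim h_+^{2\beta-2}+n^2/m$. These bounds are the same for all $k\in(m,m']$.

Let $\eta_r$ be the largest value of $|\hat\psi(r)-\psi(r)|$ among the models used in $(m,m']$. We sum the bounds above using \eqref{bad}, $|W|\lesssim n$ and $n^2\le wh^{-3}$. Lemma~\ref{stab} then gives $\max_{r\in W}\eta_r\le C\bar\zeta$ and
\[
\sum_{r\in W}\pi(r)\eta_r^2\lesssim\frac w{mh^3}+h^{2\beta-2}+w^{2\beta-4}\,\frac{n+\cE_m}m .
\]

\emph{Contraction.} We have $N_{m'}(r)\le2m'\pi(r)+2(\sqrt{N_{m'}(r)}-\sqrt{m'\pi(r)})^2$. With \eqref{hell} this gives
\[
\cE_{m'}-\cE_m\le\sum_{r\in W}N_{m'}(r)\eta_r^2\lesssim wh^{-3}+Th^{2\beta-2}+\Big(w^{2\beta-4}+\frac{n^4}m\Big)(n+\cE_{m'}).
\]

Now fix $\nu$, and then $T_0$, so large that the coefficient of $n+\cE_{m'}$, including the hidden factor, is at most $1/L$. There are $O(L)$ doublings from $m_0$ to $M$, and $(1-1/L)^{-O(L)}=O(1)$. Hence
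\[
\cE_M\lesssim\cE_{\min(m_0,M)}+n+wh^{-3}+Th^{2\beta-2}.
\]
By Proposition~\ref{optim}, the first two terms are $\lesssim n^2\le wh^{-3}$. Finally, every number in $[w^2,w]$ is within a factor $CL^2$ of a dyadic number in $[h_-,h_+]$. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{app:lower}
\emph{The perturbations.} Fix a smooth function $\chi$ supported in $(-1,1)$, with $|\chi(u)|\le|u|$ everywhere and $\chi(u)=u$ on $[-1/2,1/2]$. Given centres $\xi_1,\dots,\xi_J$ at least $2h$ apart and signs $\theta\in\{\pm1\}^J$, put
\[
p_\theta(x)=p_0(x)+\eta h\sum_j\theta_j\,\chi\big((x-\xi_j)/h\big).
\]
The supports will lie in a small fixed neighbourhood of $1/\kappa$, and we will have $\eta\le ch^{\beta-1}$ with $c$ small. The perturbation has H\"older norm $O(\eta h^{1-\beta})$, so $p_\theta\in\cU$. On the supports, $p_\theta$ is bounded away from $0$ and $1$. By the chain rule, the Kullback--Leibler divergence between the laws of the first $m$ orders under two such functions $p,\tilde p$ is at most
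\begin{equation}\label{KL}
C\,\E_p\sum_{k\le m}(p-\tilde p)(x_k)^2 .
\end{equation}

We have $|\varrho_\theta-\varrho_0|\le C\eta$, and so $|d_\theta-d_0|\le C\eta$. For $|x-\xi_j|\le h/2$,
\[
\varrho_\theta(x)-\varrho_0(x)=\frac{\theta_j\eta\,(1+\kappa(x-\xi_j))}{\kappa\,p_\theta'(x)} .
\]
Since $p'_\theta<0$ and $\varrho_\theta$ is increasing and Lipschitz,
\begin{equation}\label{shift}
\theta_j\big(d_\theta(z)-d_0(z)\big)\ge c\eta\qquad\text{if }|z|\le1/K\text{ and }|d_0(z)-\xi_j|\le h/2 .
\end{equation}

\emph{Short horizons.} Take $J=1$, $\xi_1=d_0(0)=1/\kappa$, a small constant $h$, $m=\lfloor T\rfloor$ and $\eta=cm^{-1/4}$. Let $\Lambda_\pm=\sum_{k\le m}(x_k-d_\pm(0))^2$. With $\Delta_k^\circ$ as in the proof of Lemma~\ref{occ}, dropping the inventory penalty gives
\[
\cR_{p_\pm}(T)\ge\E_\pm\sum_{\tau_k\le T}\Delta_k^\circ-Cw^2T\ge c\,\E_\pm\Lambda_\pm-C-Cw^2T .
\]
Suppose that $\E_+\Lambda_+\le m\eta^2$. Since $|p_+-p_-|(x)\le2\eta|x-\xi_1|$, the divergence \eqref{KL} is at most $Cm\eta^4\le1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. But $\Lambda_++\Lambda_-\ge cm\eta^2$ on every path, by \eqref{shift}. So in all cases $\max_\pm\E_\pm\Lambda_\pm\ge c\sqrt T$. This proves the theorem for $T_0\le T\le c_1n^4$, where $c_1$ is a small constant.

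\emph{The plateau.} Let $T\ge c_1n^4$ with $n$ large, and put $T_1=c_1n^4/2$. By the previous paragraph and Lemma~\ref{identity}, some $p\in\cU$ satisfies
\[
\Gamma(T/2)\ge\Gamma(T_1)\ge\cR_p(T_1)\ge cn^2 .
\]
The same lemma gives $\cR_p(T)\ge cn^2$. This covers $c_1n^4\le T\le n^{2\beta}$.

\emph{Long horizons: construction.} Let $T\ge n^{2\beta}$ and $m=\lfloor T/2\rfloor$. We choose small constants $c_2,c_3,c_4$, in this order. Put
\begin{align*}
h&=c_2(w/T)^{1/(2\beta+1)},&\eta^2&=c_3h^{2\beta-2},&&\text{if }T<n^{4\beta+1},\\
h&=c_2w^2,&\eta^2&=c_3\min\{h^{2\beta-2},\sqrt{n/T}\},&&\text{if }T\ge n^{4\beta+1}.
\end{align*}
Then $\eta\le h\le c_2w$ and $m\eta^2\asymp\Phi_\beta(T,n)\ge n^2$. By Lemma~\ref{identity}, for large $n_0$ it suffices to find $\theta$ with $\E_\theta\cG_m\ge cm\eta^2$. We may therefore assume that
\begin{equation}\label{small}
\E_\theta\cG_m\le c_4m\eta^2\qquad\text{for all }\theta .
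\end{equation}

By Proposition~\ref{ladder}(iii), the rungs $\psi_0(r)$ of $p_0$ with $|r|\le c_0n$ lie within $Cw$ of $1/\kappa$ and have spacing of order $w^2$. So we can choose $J\asymp w/h$ disjoint blocks $B_j\subset[0,c_0n-1]$, each consisting of $\asymp n/J$ consecutive integers, together with centres $\xi_j\in\psi_0(B_j)$, such that the centres are at least $2h$ apart and $\psi_0(B_j)$ lies within $h/2$ of $\xi_j$. When $h=c_2w^2$, the centre $\xi_j$ is moreover the rung of $p_0$ nearest to every point of the $j$th support.

By Lemma~\ref{compare}, replacing $p_0$ with $p_\theta$ moves each $z_r$ by at most $Cn\eta h\le Cc_2\eta$. For small $c_2$, \eqref{shift} gives
\begin{equation}\label{sep}
\max_r|\psi_\theta(r)-\psi_0(r)|\le C\eta,\qquad\theta_j\big(\psi_\theta(r)-\psi_0(r)\big)\ge c\eta\quad(r\in B_j).
\end{equation}

\emph{Long horizons: information.} Let $\theta^j$ be $\theta$ with the $j$th sign reversed. If $T<n^{4\beta+1}$, then \eqref{KL} gives
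\[
\sum_j\mathrm{KL}(\PP_\theta,\PP_{\theta^j})\le Cm\eta^2h^2\le Cc_3J .
\]
If $T\ge n^{4\beta+1}$, the nearest-rung property, \eqref{small} and \eqref{sep} give
\[
\sum_j\mathrm{KL}(\PP_\theta,\PP_{\theta^j})\le C\eta^2\,\E_\theta\sum_{k\le m}(x_k-\psi_0(r_k))^2\le Cm\eta^4\le Cc_3^2J .
\]
For small $c_3$, Pinsker's and Jensen's inequalities show that $\mathrm{TV}(\PP_\theta,\PP_{\theta^j})$ is at most $1/10$ on average over $j$.

\emph{Long horizons: the blocks are visited.} Let $R=\min(\bq,\lceil An\rceil)$ for a large constant $A$. If $R<\bq$, then $\phi=w^4$. In that case \eqref{small} and the expectation version of \eqref{occa} bound the expected number of $k\le m$ with $|r_k|>R$ by $Cm/A^2$. If $R=\bq$, there are no such $k$.

By Markov's inequality and Lemma~\ref{occ}, the following two statements hold together with $\PP_\theta$-probability at least $9/10$. First, at least $m/2$ of these orders have $|r_k|\le R$. Second, the left side $D^2$ of \eqref{occb} is at most $C(n^3L+c_4m)$. Since $n^3\le T^{3/4}$, we can make $D^2/m$ as small as we wish by the choice of $c_4$ and $T_0$. Then $X_m\ge\sqrt{m/2}-D\ge\sqrt m/2$.

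Write $N_m(B_j)=\sum_{r\in B_j}N_m(r)$. A block with $N_m(B_j)<m\pi(B_j)/16$ contributes at least $m\pi(B_j)/16$ to $D^2$, and $\pi(B_j)\ge c/J$ by Proposition~\ref{ladder}(v). So at most $J/10$ blocks are of this kind. Hence, for a suitable $c$, the events $A_j=\{N_m(B_j)\ge cm/J\}$ have $\PP_\theta$-probability at least $4/5$ on average over $j$.

\emph{Long horizons: conclusion.} Let $\Lambda_j(\theta)=\sum_{k\le m,\,r_k\in B_j}(x_k-\psi_\theta(r_k))^2$. On $A_j$, \eqref{sep} gives $\Lambda_j(\theta)+\Lambda_j(\theta^j)\ge c\eta^2m/J$. Integrating against the minimum of the two laws yields
\[
\E_\theta\Lambda_j(\theta)+\E_{\theta^j}\Lambda_j(\theta^j)\ge\frac{c\eta^2m}J\big(\PP_\theta(A_j)-\mathrm{TV}(\PP_\theta,\PP_{\theta^j})\big).
\]
Sum over $j$ and average over $\theta$. This shows that $\E_\theta\cE_m\ge cm\eta^2$, and so $\E_\theta\cG_m\ge cm\eta^2$, for some $\theta$. \qed

\subsection{Proof of Theorem~\ref{trade}}\label{app:trade}
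Constants may now depend on $(\bq,\phi)$. Let $B=\max\{1,\cR_{p_0}(T)\}$ and $m=\lfloor T/2\rfloor$, and let $c_5$ be a small constant. If $B\ge c_5\sqrt T$, the claim follows from Theorem~\ref{lower}, since $\Phi_\beta(T,n)=\sqrt{nT}$ for large $T$. So assume $B<c_5\sqrt T$.

Let $\cE_m^0=\sum_{k\le m}(x_k-\psi_0(r_k))^2$. By Lemma~\ref{identity}, $\E_0\cE_m^0\le CB$. Markov's inequality and \eqref{occb} with $R=\bq$ show that the event
\[
A=\{\cE_m^0\le CB,\ N_m(0)\ge cm\}
\]
has probability at least $4/5$ under $p_0$.

Let $p_+$ have a single perturbation centred at $\psi_0(0)$, with $h=c_2w^2$ and $\eta^2=c/B$. For small $c$ we have $p_+\in\cU$. By \eqref{KL} and the nearest-rung property, $\mathrm{KL}(\PP_0,\PP_+)\le C\eta^2\E_0\cE_m^0\le1/50$. Hence $\PP_+(A)\ge7/10$. On $A$, by \eqref{sep},
\[
\sum_{k\le m,\,r_k=0}(x_k-\psi_+(0))^2\ge cm\eta^2-CB\ge cT/B,
\]
provided $c_5$ is small. Lemma~\ref{identity} gives $\cR_{p_+}(T)\ge cT/B-C$. As $T/B>\sqrt T/c_5$, the last constant is negligible for large $T$. \qed

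\end{document}
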